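# On the Number of Smoothing Steps in the Two-Grid Method for Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-grid method with linear interpolation and Richardson smoothing converges uniformly for τ matrices and for Toeplitz matrices. We ask whether it converges equally fast for both. Let the generating function $f$ be even and comparable to $|\theta|^\alpha$ on $[-\pi,\pi]$, where $0<\alpha<4$. Let the size $n$, and then the number $\nu$ of smoothing steps, tend to infinity. The τ convergence factor, computed for odd $n$, is of order $\nu^{1-4/\alpha}$. We prove that the Toeplitz factor is of order $\nu^{-1/\alpha}$ for $\alpha<3$, $\nu^{-1/3}\log\nu$ for $\alpha=3$, and $\nu^{1-4/\alpha}$ for $\alpha>3$. The only exceptions occur when $f/(1-\cos\theta)$ is constant, or when it is $\pi$-periodic and $n$ is odd. For $\alpha<3$ we find the leading constant, which is an explicit integral when $n$ is odd. With the same exceptions, if $1\le\alpha\le2$, the Euclidean norm of the iteration matrix tends to infinity with $n$ for every fixed $\nu$.

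**AMS(MOS) subject classifications.** 65F10, 65N55, 47B35.

**Key Words:** Two-Grid Method, Toeplitz Matrices, τ Matrices, Local Fourier Analysis, Approximation Property.

## 1 Introduction

Let $f$ be a bounded, even, nonnegative, $2\pi$-periodic function with Fourier coefficients $a_k$. It generates the Toeplitz matrices $A=\mathcal T_n[f]=(a_{j-k})_{j,k=1}^n$. It also generates the τ matrices, whose eigenvectors are the discrete sine vectors and whose eigenvalues are $f(j\pi/(n+1))$. We shall assume either

$$c_1|\theta|^\alpha\le f(\theta)\le c_2|\theta|^\alpha\quad(|\theta|\le\pi),\qquad c_1>0,\quad 0<\alpha<4, \tag{1}$$

or

$$f(\theta)\ge\gamma\,(2-2\cos\theta),\qquad\gamma>0. \tag{2}$$

No continuity is required.

Fiorentino and Serra [2, 3] analyzed the two-grid method (TGM) for band τ matrices, and Serra asked whether the result carries over to Toeplitz matrices. Sun, Chan and Chang [1] showed that under (2), with one smoothing step, the Toeplitz convergence factor stays uniformly below 1. Later work treats more levels [4], zeros of higher order [5] and fractional diffusion [6]. These results give uniform upper bounds. They leave open a second form of Serra's question: *does the convergence factor itself carry over?*

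The τ factor is the one predicted by local Fourier analysis. That prediction is exact for problems that reflect into periodic ones [7], and Brandt [8] showed how to attain it more generally by extra relaxation near the boundary. Hackbusch's approximation property gives a factor $O(1/\nu)$ [9]. Weaker regularity assumptions give upper bounds with smaller powers of $1/\nu$; see [10] and, for the converse direction, [11]. We have not found the true order, or its constant, for Toeplitz matrices in the literature.

We call $(f,n)$ *exceptional* if $f/(1-\cos\theta)$ is constant, or if $n$ is odd and $f/(1-\cos\theta)$ is $\pi$-periodic (almost everywhere). Under (1) this can happen only for $\alpha=2$. In all other cases, letting $n\to\infty$ and then $\nu\to\infty$, we obtain the following orders for the spectral radius of TGM.

| Order of the zero in (1) | τ matrices ($n$ odd) | Toeplitz matrices |
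|---|---|---|
| $0<\alpha<3$ | $\nu^{1-4/\alpha}$ | $\nu^{-1/\alpha}$ |
| $\alpha=3$ | $\nu^{-1/3}$ | $\nu^{-1/3}\log\nu$ |
| $3<\alpha<4$ | $\nu^{1-4/\alpha}$ | $\nu^{1-4/\alpha}$ |

Thus for $\alpha\le3$ the τ order carries over to all sizes only for multiples of the discrete Laplacian. For $\alpha<2$ the exponent $1/\alpha$ is the one suggested by the boundary singularity of the fractional Laplacian [12]. However, the loss also occurs at $\alpha=2$, even for pentadiagonal matrices. For $\alpha<3$ we determine the leading constant as well.

There is also a difference at fixed $\nu$. Assume (2) and $1/f\notin L^1$. Then, outside the exceptional cases, the approximation property fails and the iteration matrix is unbounded in the Euclidean norm. Neither happens for τ matrices.

In §2 we fix notation and recall the τ case. In §3 we isolate the effect of the boundary, and in §4 we prove the main theorems. Examples follow in §5, polynomial smoothers in §6, and concluding remarks in §7.

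## 2 The Two-Grid Method

Let $M=\sup f$ and fix $\rho\ge M$. Let $P$ be the $\lfloor n/2\rfloor\times n$ matrix whose $i$th row has the entries $1,2,1$ in columns $2i-1,2i,2i+1$, the last being omitted if $2i=n$. The iteration matrix of TGM is

$$G=TS^\nu,\qquad T=I-P^T(PAP^T)^{-1}PA,\qquad S=I-A/\rho .$$

Put $z=\exp(i\theta)$ and $dm=d\theta/2\pi$, and identify $e\in\mathbb R^n$ with $\sum_{k=1}^ne_kz^k$. Write $\langle u,v\rangle_w=\int u\bar v\,w\,dm$, omitting the subscript when $w=1$. Then $\|e\|$ is the Euclidean norm and $\|e\|_f$ is the energy norm. The letters $c,C$ denote positive constants that depend only on $f$ and $\rho$, and $a\asymp b$ means $cb\le a\le Cb$.

The matrix $T$ is the orthogonal projection, in the energy inner product, with kernel $V_n=\operatorname{range}P^T$. Since $S\ge0$, the spectral radius of $G$ is

$$r_n(\nu)=\|TS^{\nu/2}\|_f^2 .$$

In particular $\|G\|_f^2=r_n(2\nu)$, so our results also describe the energy norm of $G$.

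Let $\Delta$ be multiplication by $|1-z|^2=2-2\cos\theta$. Let $\Pi_n$ keep the Fourier coefficients with odd index in $[1,n]$ and delete all others. As in [1], interpolation at the even nodes gives $e-\frac12\Pi_n\Delta e\in V_n$. Moreover, $\Pi_n\Delta$ vanishes on $V_n$, and each of (1) and (2) implies $f\ge c|1-z|^4$. Hence

$$Te=\tfrac12T\Pi_n\Delta e,\qquad c\|\Pi_n\Delta e\|\le\|Te\|_f\le\tfrac12\sqrt M\,\|\Pi_n\Delta e\|. \tag{3}$$

The *approximation property* is the boundedness of

$$H_n=\|A^{-1}-P^T(PAP^T)^{-1}P\|_2=\max_{e\ne0}\frac{\|Te\|_f^2}{\|Ae\|^2}.$$

Since $\lambda(1-\lambda/\rho)^\nu\le\rho/(\nu+1)$ on $[0,\rho]$, we have

$$r_n(\nu)\le\|G\|_2\le\rho H_n/(\nu+1). \tag{4}$$

Suppose for a moment that $A$ is the τ matrix. It shares its eigenvectors with $\mathcal T_n[2-2\cos\theta]$, so under (2) the same interpolation gives $H_n\le M/(4\gamma^2)$. For odd $n$, the sine transform splits $G$ into blocks of order at most two. For $\theta=j\pi/(n+1)\le\pi/2$, put $a=\cos^2(\theta/2)$, $b=\sin^2(\theta/2)$ and $\tilde f=f(\pi-\theta)$. The possibly nonzero eigenvalue of the corresponding block is

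$$\frac{b^2\tilde f\,(1-f/\rho)^\nu+a^2f\,(1-\tilde f/\rho)^\nu}{a^2f+b^2\tilde f}. \tag{5}$$

Under (1), its maximum has order $\nu^{1-4/\alpha}$ as $n\to\infty$, and this order is attained at $\theta\asymp\nu^{-1/\alpha}$. From now on $A$ is Toeplitz.

## 3 The Boundary Terms

Define the reflection $(Jv)(z)=z^{n+1}v(\bar z)$. It commutes with $A$ and is an isometry of $L^2(w)$ for even $w$. By the Riemann–Lebesgue lemma,

$$\langle u_n,Jv_n\rangle_w\to0\quad\text{whenever $u_n$ and $v_n$ converge in }L^2(w). \tag{6}$$

Let $\mu(w)=\exp\int\log w\,dm$. For $t\ge0$, let $\varphi_t$ be the outer function with $|\varphi_t|^2=f+t$ and $\varphi_t(0)=\mu(f+t)^{1/2}$. Put

$$q_t=(1-z)/\varphi_t,\qquad q=q_0,\qquad K_t=\operatorname{ess\,sup}\,|1-z|^2/(f+t).$$

Write $w=f+t$ and $B=A+tI$. For $n\ge2$, let $Q$ be the orthogonal projection in $L^2(w)$ onto $\operatorname{span}\{z^2,\dots,z^n\}$, and let $\xi=z-Qz$. Then $B\xi=\|\xi\|_w^2\,z$ and $\|\xi\|_w^2\le M+t$.

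We use the theorems of Beurling and Szegő in the following form [13, 14]. The closed span of $z,z^2,\dots$ in $L^2(w)$ is $zH^2/\varphi_t$, and as $n\to\infty$,

$$\xi\to z\varphi_t(0)/\varphi_t\ \text{ in }L^2(w),\qquad\|\xi\|_w^2\downarrow\mu(w),\qquad(B^{-1})_{11}\to1/\mu(w). \tag{7}$$

Our first lemma is a quantitative form of the displacement structure of Toeplitz matrices [15].

**Lemma 1** *Suppose $K_t<\infty$. Let $\eta=(1-\bar z)\xi$, and for $e\in\mathbb R^n$ let $y=Q((1-z)e)$. Then*

$$(1-z)e=e_1\xi-e_n\,zJ\xi+y,\qquad\Delta e=e_1\eta+e_nJ\eta+(1-\bar z)y, \tag{8}$$

$$\|y\|_w\le K_t^{1/2}\|Be\|,\qquad\|(1-z)y\|\le K_t\|Be\|,\qquad\|y\|_w\le\|(1-z)Be\|_{1/w}. \tag{9}$$

*Moreover, $\eta\to-\mu(w)^{1/2}q_t$ in $L^2$ as $n\to\infty$.*

**Proof:** The polynomial $(1-z)e-e_1z+e_nz^{n+1}$ lies in the range of $Q$. By symmetry, $z^{n+1}-Qz^{n+1}=zJ\xi$. This gives the first identity, and multiplication by $1-\bar z$ gives the second.

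Since $(1-\bar z)y\in\operatorname{span}\{z,\dots,z^n\}$,

$$\|y\|_w^2=\langle e,(1-\bar z)y\rangle_w=\langle Be,(1-\bar z)y\rangle=\langle(1-z)Be,y\rangle .$$

Now (9) follows from the Cauchy–Schwarz inequality and the bound $\|(1-z)h\|\le K_t^{1/2}\|h\|_w$. The same bound and (7) give the limit of $\eta$. □

Next we measure how far the boundary profile $q$ is from the coarse space. Assume $|1-z|^2/f\in L^1$, so that $q\in H^2$. This holds under (2), and under (1) when $\alpha<3$. With closures and distances taken in $L^2(f)$, define

$$V_o=\overline{\operatorname{span}}\{z^{2i-1}(1+z)^2:i\ge1\},\qquad V_e=\overline{\operatorname{span}}\{2z+z^2,\ z^{2i}(1+z)^2:i\ge1\}.$$

Let $\Pi_o$ and $\Pi_e$ keep the coefficients with positive odd and positive even index respectively. Put

$$\kappa_o=\operatorname{dist}(\tfrac12\Pi_oq,V_o)^2,\qquad\kappa_e=\operatorname{dist}(\tfrac12\Pi_eq,V_e)^2 .$$

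From here on, $n\to\infty$ through values of one parity. We write $\kappa_*=\kappa_o$ for odd $n$ and $\kappa_*=\kappa_e$ for even $n$, and we set $\kappa=\max(\kappa_o,\kappa_*)$.

**Lemma 2** *Let $u_n\to q$ in $L^2$. Then $F_n=\frac12T\Pi_nu_n$ and $F_n'=\frac12JT\Pi_nJu_n$ converge in $L^2(f)$. The limits have squared norms $\kappa_o$ and $\kappa_*$ respectively.*

**Proof:** For odd $n$, the spaces $V_n=JV_n$ increase to a dense subspace of $V_o$. Both assertions follow in this case.

For even $n$, the spaces $JV_n$ increase to a dense subspace of $V_e$, and $J\Pi_nJ$ keeps the even indices in $[1,n]$. This settles $F'_n$.

It remains to treat $F_n$ for even $n$. Here $V_n=V_{n-1}+\operatorname{span}\{h_n\}$ with $h_n=z^{n-1}+2z^n$. By (7) and reflection, $\operatorname{dist}(h_n,V_{n-1})^2\ge4\mu(f)$. The component of $\frac12\Pi_nu_n$ orthogonal to $V_{n-1}$ converges, so its inner product with $h_n$ tends to zero by (6). Hence adjoining $h_n$ does not change the limit. □

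**Lemma 3** *We have $\kappa=0$ if and only if $(f,n)$ is exceptional. Furthermore,*

$$\kappa_o=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\tan^4\frac\theta2\cdot\frac{f(\theta+\pi)}{f(\theta)}\Big)\frac{d\theta}{2-2\cos\theta}-\frac12 . \tag{10}$$

**Proof:** The map $\Pi_o\Delta:L^2(f)\to L^2$ is bounded, vanishes on $V_o$, and sends $\frac12\Pi_oq$ to $\Pi_oq$. Hence $\kappa_o=0$ if and only if $\Pi_oq=0$, that is, $q(z)=q(-z)$. Since $q$ is outer, this holds if and only if $|q|^2=(2-2\cos\theta)/f$ is $\pi$-periodic. In the same way, $\kappa_e=0$ if and only if $\Pi_eq=0$. Both constants therefore vanish exactly when $q$ is constant. This proves the first assertion.

For $0<a<1$, let $v_a=z/((1-az)\varphi_0)$. The relation $v-\frac12\Pi_o\Delta v\in V_o$ extends by continuity from polynomials to all $v\in zH^2/\varphi_0$. Also $\Delta v_a=-q\,(1-z)/(1-az)\to-q$ in $L^2$ as $a\to1$, by dominated convergence. Hence

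$$\kappa_o=\lim_{a\to1}\operatorname{dist}(v_a,V_o)^2 .$$

Let $\Phi=(1+z)^2\varphi_0$. Let $\psi$ be the outer function with $|\psi(z^2)|^2=\frac12(|\Phi(z)|^2+|\Phi(-z)|^2)$ and $\psi(0)>0$, and put $\Theta=\Phi/\psi(z^2)$. Multiplication by $\varphi_0/z$ maps $zH^2/\varphi_0$ isometrically onto $H^2$, and it sends $v_a$ to the reproducing kernel $1/(1-az)$. The functions $\Theta z^{2j}$, $j\ge0$, are orthonormal. By Beurling's theorem for $\psi$, their closed span is the image of $V_o$. Consequently

$$\operatorname{dist}(v_a,V_o)^2=\frac1{1-a^2}-\frac{\Theta(a)^2}{1-a^4}.$$

Let $\Omega$ be the logarithm in (10). The function $\Theta$ is outer and $|\Theta|^2=2\exp(-\Omega)$, so

$$\Theta(a)^2=2\exp\big(-(1-a^2)I_a\big),\qquad I_a=\int\frac{\Omega\,dm}{|1-az|^2}.$$

Near $\theta=0$ we have $0\le\Omega\le C|1-z|^4/f$, and $\Omega$ is integrable elsewhere. Since $|1-z|\le2|1-az|$, dominated convergence gives $I_a\to I_1<\infty$. Expanding the exponential yields $\kappa_o=I_1-\frac12$. □

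We also need the size of the end entries of a smooth vector. Let $x$ be the first column of $A^{-1}$, so that

$$e_1=\langle e,x\rangle_f,\qquad e_n=\langle e,Jx\rangle_f .$$

For every continuous $p$, the vectors $p(A)x$ converge in $L^2(f)$. For $p=1$ this is (7). For $p(\lambda)=\lambda^k$ with $k\ge1$ it follows from $Ax=z$ and the strong convergence of finite sections. The general case follows by uniform approximation.

Thus the measures defined by $\int p\,d\sigma_n=\mu(f)\langle p(A)x,x\rangle_f$ converge weakly to a probability measure $\sigma$ on $[0,M]$. By (7),

$$\int\frac{\lambda}{\lambda+t}\,d\sigma=\frac{\mu(f)}{\mu(f+t)}\qquad(t>0). \tag{11}$$

If $e$ belongs to the spectral subspace of $A$ for a set $I$, then

$$|e_1|,\ |e_n|\le C\sigma_n(I)^{1/2}\|e\|_f . \tag{12}$$

Define

$$\ell_k=\int(1-f/\rho)^k\,dm,\qquad\Lambda(\nu)=\sum_{k\ge\nu}\frac{\ell_k}{k},\qquad b_\nu=\int(1-\lambda/\rho)^\nu\,d\sigma .$$

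The next lemma is an instance of the tail asymptotics of compound Poisson laws [16]. We give a direct proof.

**Lemma 4** *Under (1), $b_\nu\sim\Lambda(\nu)\asymp\nu^{-1/\alpha}$ as $\nu\to\infty$, and $\sigma([0,t])\le Ct^{1/\alpha}$.*

**Proof:** By (1), $\ell_k\asymp k^{-1/\alpha}$. The sequence $\ell_k$ is decreasing and log-convex, so $\ell_{k+1}/\ell_k\to1$.

The numbers $\beta_k=b_k-b_{k+1}$ are nonnegative and nonincreasing. For $0<s<1$, formula (11) with $t=\rho(1-s)/s$ gives

$$\sum_{k\ge0}\beta_ks^k=\frac{\mu(f/\rho)}{\mu\big(1-s(1-f/\rho)\big)}=\mu(f/\rho)\exp\sum_{k\ge1}\frac{\ell_ks^k}{k}.$$

Letting $s\to1$ shows that $\sum\beta_k=1=b_0$. Hence $b_\nu=\sum_{k\ge\nu}\beta_k$. Differentiation gives

$$k\beta_k=\sum_{j<k}\beta_j\ell_{k-j}.$$

The terms with $j\le k/2$ sum to $(1+o(1))\ell_k$, by dominated convergence. The other terms sum to at most $\beta_{\lceil k/2\rceil}\sum_{i=1}^k\ell_i=o(k)\beta_{\lceil k/2\rceil}$. Thus $u_k=k\beta_k/\ell_k$ satisfies

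$$u_k=1+o(1)+o(1)\,u_{\lceil k/2\rceil}.$$

It follows that $u_k$ is bounded, and then that $u_k\to1$. This proves $b_\nu\sim\Lambda(\nu)$. Finally, $\sigma([0,t])\le4b_{\lfloor\rho/t\rfloor}$ for $t\le\rho/2$. □

## 4 Convergence Analysis

We first show that, under (2), the bound $O(1/\nu)$ can fail for at most two eigenvalues.

**Theorem 1** *Assume (2) and $n\ge2$. Then at most two eigenvalues of $G$ exceed $M\rho/(4\gamma^2(\nu+1))$. If $(f,n)$ is exceptional, then $H_n\le M/(4\gamma^2)$ and no eigenvalue exceeds this bound.*

**Proof:** If $e_1=e_n=0$, then (3) and Lemma 1 with $t=0$ give $\|Te\|_f^2\le M\|Ae\|^2/(4\gamma^2)$. Apply this to $e=S^{\nu/2}v$, where $v$ ranges over a subspace of codimension at most two. The min-max principle for $S^{\nu/2}TS^{\nu/2}$ gives the first assertion.

By (3) and (4), it remains to show that $\|\Pi_n\Delta e\|\le\|Ae\|/\gamma$ in the exceptional cases. This is clear when $f/(1-\cos\theta)$ is constant. Otherwise $n+1=2N$ and $f=|1-z|^2g(2\theta)$ with $g\ge\gamma$. Then

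$$A=D^T(\mathcal T_N[g]\otimes I_2)D,\qquad De=(1-z)e\in\mathbb R^{n+1}.$$

Taking the odd rows gives $(Ae)_{\rm odd}=\mathcal T_N[g](\Delta e)_{\rm odd}$, and $\mathcal T_N[g]\ge\gamma I$. □

Now assume (1), and let $t$ range over the numbers $M2^{-j}$, $j\ge0$. Let $E_t$ and $E_{\le t}$ be the spectral subspaces of $A$ for $(t/2,t]$ and $(0,t]$. For a linear map $W$ into $L^2$ and a subspace $X$, both depending on $n$, write

$$[W]_X=\limsup_{n\to\infty}\ \max\{\|We\|:e\in X,\ \|e\|_f\le1\}.$$

For $\alpha<3$, define the remainder

$$Re=\Delta e+\mu(f)^{1/2}(e_1q+e_nJq).$$

**Lemma 5** *Assume (1). As $t\to0$:*

*(i) $[\Delta]_{E_{\le t}}\to0$, and also $[R]_{E_{\le t}}\to0$ if $\alpha<3$.*

*(ii) $[\Delta]_{E_t}$ is $O(t^{1/(2\alpha)})$ for $\alpha<3$, $O(t^{1/6}|\log t|^{1/2})$ for $\alpha=3$, and $O(t^{2/\alpha-1/2})$ for $\alpha>3$.*

*(iii) $[R]_{E_t}=o(t^{1/(2\alpha)})$ if $\alpha<3$.*

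**Proof:** On $E_t$ we apply Lemma 1 with $w=f+t$. By (1), $K_t\le C$ for $\alpha\le2$ and $K_t\le Ct^{2/\alpha-1}$ for $\alpha>2$. For $e\in E_t$,

$$\|Be\|\le3t^{1/2}\|e\|_f,\qquad\|Be\|_f\le2t\|e\|_f .$$

By (12), weak convergence and Lemma 4,

$$\limsup_n\ \max\{|e_1|+|e_n|:e\in E_{\le t},\ \|e\|_f\le1\}\le Ct^{1/(2\alpha)}. \tag{13}$$

(i) Write $e\in E_{\le t}$ as $\sum_{s\le t}e^{(s)}$ with $e^{(s)}\in E_s$. By (8), (9) and (12),

$$\|(1-z)e^{(s)}\|_f\le C\big(\sigma_n((s/2,s])+sK_s\big)^{1/2}\|e^{(s)}\|_f .$$

The pieces are orthogonal, so the Cauchy–Schwarz inequality gives

$$\|(1-z)e\|_f^2\le C\big(\sigma_n([0,t])+t^{\min(1,2/\alpha)}\big)\|e\|_f^2 .$$

For each $\varepsilon>0$ we have $|1-z|^4\le C\varepsilon^{4-\alpha}f+C_\varepsilon|1-z|^2f$. Letting $n\to\infty$, then $t\to0$, then $\varepsilon\to0$ proves the assertion for $\Delta$. The assertion for $R$ follows from (13).

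(ii) and (iii). Let $N(t)=[\,e\mapsto(1-z)y\,]_{E_t}$. For $\alpha>2$, (9) gives $N(t)\le Ct^{2/\alpha-1/2}$. This is $o(t^{1/(2\alpha)})$ when $\alpha<3$.

We claim that $N(t)=o(t^{1/(2\alpha)})$ also for $\alpha\le2$. Let $Y$ and $Z$ be the maxima of $\|y\|_w$ and $|e_1|+|e_n|$ over the energy unit ball of $E_t$. For $e$ in this ball, $v=Be$ again lies in $E_t$. Hence (8) gives $\|(1-z)v\|_w\le Ct(Y+Z)$. Split the last integral in (9) at $|\theta|=\varepsilon=Lt^{1/\alpha}$:

$$\|y\|_w^2\le\frac{\varepsilon^2}{t}\|v\|^2+C\varepsilon^{-2\alpha}\|(1-z)v\|_w^2\le9L^2t^{2/\alpha}+CL^{-2\alpha}(Y^2+Z^2).$$

For large $L$ we can absorb $Y^2$ on the left. With (13) this gives

$$\limsup_{t\to0}\ t^{-1/\alpha}\limsup_nY^2\le CL^{-2\alpha}.$$

Since $L$ is arbitrary and $\|(1-z)y\|\le K_t^{1/2}\|y\|_w$, the claim follows.

By (8) and (13),

$$[\Delta]_{E_t}\le Ct^{1/(2\alpha)}\|q_t\|+N(t).$$

The integral $\|q_t\|^2=\int|1-z|^2(f+t)^{-1}dm$ is $O(1)$, $O(|\log t|)$ and $O(t^{3/\alpha-1})$ in the three cases. This proves (ii).

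For $\alpha<3$ we obtain in the same way

$$[R]_{E_t}\le Ct^{1/(2\alpha)}\big\|\mu(f+t)^{1/2}q_t-\mu(f)^{1/2}q\big\|+N(t).$$

By monotone convergence, $q_t\to q$ pointwise in the unit disc and $\|q_t\|\to\|q\|$. Hence $q_t\to q$ in $H^2$, and (iii) follows. □

Part (i) allows us to sum over the spectral pieces. For $W=\Delta$ or $W=R$ and any continuous $p$,

$$[Wp(A)]_{\mathbb R^n}\le\sum_t\,[W]_{E_t}\max_{[t/2,t]}|p| . \tag{14}$$

Indeed, we apply the triangle inequality to the finitely many pieces above a threshold, let $n\to\infty$, and then let the threshold tend to zero.

**Theorem 2** *Assume (1). Let $r(\nu)$ be either the upper or the lower limit of $r_n(\nu)$ as $n\to\infty$ through values of one parity. Then the following hold as $\nu\to\infty$.*

*(a) If $\alpha<3$, then*

$$r(\nu)=(\kappa+o(1))\sum_{k\ge\nu}\frac1{2\pi k}\int_{-\pi}^{\pi}\Big(1-\frac{f(\theta)}\rho\Big)^kd\theta .$$

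*Here $\kappa$ is given by (10) for odd $n$ and equals $\max(\kappa_o,\kappa_e)$ for even $n$. In the nonexceptional cases $\kappa>0$ and $r(\nu)\asymp\nu^{-1/\alpha}$. In the exceptional cases $r(\nu)\asymp\nu^{-1}$.*

*(b) If $\alpha=3$, then $r(\nu)\asymp\nu^{-1/3}\log\nu$.*

*(c) If $3<\alpha<4$, then $r(\nu)\asymp\nu^{1-4/\alpha}$.*

**Proof:** Take $p(\lambda)=(1-\lambda/\rho)^{\nu/2}$, which is at most $\exp(-\nu t/4\rho)$ on $[t/2,t]$. Then (3), (14) and Lemma 5(ii) give the upper bounds in (b) and (c).

*The asymptotic formula.* Let $\alpha<3$. By (14) and Lemma 5(iii),

$$[RS^{\nu/2}]_{\mathbb R^n}=o(\nu^{-1/(2\alpha)}).$$

Put $X=\mu(f)^{1/2}S^{\nu/2}x$, and let $F_n,F_n'$ be as in Lemma 2 with $u_n=q$. By (3),

$$TS^{\nu/2}e=-\langle e,X\rangle_fF_n-\langle e,JX\rangle_fJF_n'+\tfrac12T\Pi_nRS^{\nu/2}e .$$

By (6), the Gram matrix of $X,JX$ tends to $b_\nu I_2$. By (6) and Lemma 2, the Gram matrix of $F_n,JF'_n$ tends to $\operatorname{diag}(\kappa_o,\kappa_*)$. So the norm of the rank-two part tends to $(\kappa b_\nu)^{1/2}$, and

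$$r(\nu)^{1/2}=(\kappa b_\nu)^{1/2}+o(\nu^{-1/(2\alpha)}).$$

Lemmas 3 and 4 now give (a), apart from its last sentence.

*The interior lower bound.* Let $\alpha$ be arbitrary. Let $u$ be the indicator function of $|\theta|\le\varepsilon$, where $\varepsilon=\nu^{-1/\alpha}<\pi/2$. Let $e$ consist of the coefficients with indices $1,\dots,n$ of $z^{2\lfloor n/4\rfloor}u$. After the shift is undone, $A$ converges strongly to multiplication by $f$, so $S^{\nu/2}e\to p(f)u$ in $L^2$.

A function supported in $|\theta|<\pi/2$ has half of its squared norm in its coefficients of odd index. Therefore (3) gives

$$r(\nu)\ge c\,\frac{\|\Delta p(f)u\|^2}{\|u\|_f^2}\ge c\,\varepsilon^{4-\alpha}=c\,\nu^{1-4/\alpha}.$$

This completes (c). Together with Theorem 1, it also gives the last sentence of (a).

*The lower bound in (b).* Let $\alpha=3$, and now put $t=\rho/\nu$. By Lemma 4, $b_\nu\ge ct^{1/3}$. By the same lemma, the contributions to $b_\nu$ from $\lambda\le t/L$ and $\lambda\ge Lt$ are at most $\delta_Lt^{1/3}$, where $\delta_L\to0$ as $L\to\infty$. Fix a large $L$. Then there is a continuous $\chi$ with $0\le\chi\le1$, supported in $[t/L,Lt]$, such that $\int\chi^2d\sigma\ge ct^{1/3}$.

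Let $e=\chi(A)x/\|\chi(A)x\|_f$. Since $\chi\ge\chi^2$, we have $\liminf_ne_1\ge ct^{1/6}$. By (6), $e_n\to0$. Also $K_t\|Be\|\le Ct^{1/6}$. Lemma 1 therefore gives

$$\liminf_n\|\Pi_n\Delta e\|\ge t^{1/6}\big(c\|\Pi_oq_t\|-C\big).$$

Now $2\Pi_oq_t=q_t(z)-q_t(-z)$. On $|\theta|\le1$, the function $q_t(-z)$ is bounded uniformly in $t$, while $\int_{|\theta|\le1}|q_t|^2dm\asymp|\log t|$. Hence $\|\Pi_oq_t\|^2\ge c|\log t|$ for small $t$.

Finally, $e=S^{\nu/2}v$ with $\|v\|_f\le C$, because of the support of $\chi$. The lower bound follows from (3). □

The same boundary terms determine the behavior at fixed $\nu$.

**Theorem 3** *Assume (2) and $1/f\notin L^1$, and fix $\nu\ge0$. Let $n\to\infty$ through values of one parity. In the exceptional cases, $H_n$ and $\|G\|_2$ are bounded. In all other cases, both tend to infinity.*

**Proof:** By Theorem 1 and (4), we need only show that $\|G\|_2\to\infty$ when $\kappa>0$. By (7), $x$ converges in $L^2(f)$ to a function with squared modulus $1/(\mu(f)f)$. Fatou's lemma, applied along subsequences, gives $\|x\|\to\infty$.

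Use Lemma 1 with $t=0$ and Lemma 2 with $u_n=-\mu(f)^{-1/2}\eta$. Put $g_n=S^\nu AF_n$ and $g_n'=S^\nu AF'_n$. Since $G^T=S^\nu ATA^{-1}$, we have, uniformly for $\|v\|=1$,

$$G^Tv=-\mu(f)^{1/2}\big(\langle v,x\rangle g_n+\langle v,Jx\rangle Jg'_n\big)+O(1). \tag{15}$$

Suppose $\kappa_o>0$, and let $F=\lim F_n\ne0$. Then $AF_n$ converges in $L^2$ to the part of $fF$ with positive indices. This limit is nonzero, because $F$ lies in the closed span of $z,z^2,\dots$ in $L^2(f)$.

The matrices $S$ converge strongly to the Toeplitz operator with symbol $1-f/\rho\ge0$. This operator is injective, since $f$ is not constant and a nonzero $H^2$ function cannot vanish on a set of positive measure. Hence $g_n$ has a nonzero limit. The vectors $g'_n$ also converge, so $\langle g_n,Jg'_n\rangle\to0$ by (6).

Take $v=x/\|x\|$ in (15) and form the inner product with $g_n$. This gives $\|G\|_2\ge c_\nu\|x\|-C$ for large $n$, with $c_\nu>0$. If instead $\kappa_*>0$, use $v=Jx/\|x\|$ and $Jg_n'$. □

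## 5 Examples

Suppose that (1) holds with $\alpha<3$ and that $f(\theta)\sim c_0|\theta|^\alpha$ as $\theta\to0$. Laplace's method gives $\ell_k\sim\pi^{-1}\Gamma(1+1/\alpha)(\rho/(c_0k))^{1/\alpha}$. In the nonexceptional cases, Theorem 2 becomes

$$r(\nu)\sim\kappa\,\frac{\Gamma(1/\alpha)}{\pi}\Big(\frac{\rho}{c_0\nu}\Big)^{1/\alpha}. \tag{16}$$

Four generating functions are tested in [1, §4]: $6-4\cos\theta-2\cos2\theta$, $\theta^2$, a function with a zero of order two and a jump, and $|\theta|$. None of them is exceptional. For the first three, the Toeplitz factor has order $\nu^{-1/2}$ and the τ factor has order $\nu^{-1}$. For $|\theta|$ the two orders are $\nu^{-1}$ and $\nu^{-3}$. Theorem 3 applies to all four.

For the first function the constant has a closed form. Here $f=(2-2\cos\theta)(4+2\cos\theta)$, $c_0=6$ and $M=9$. The argument of the logarithm in (10) is

$$\frac{2+\cos^2\theta}{(2+\cos\theta)\cos^2(\theta/2)} .$$

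Its three factors are constant multiples of $|1+(5-2\sqrt6)z^2|^2$, $|1+(2-\sqrt3)z|^2$ and $|1+z|^2$. Since $\int|1-z^j|^2|1-z|^{-2}dm=j$, expanding the logarithm gives

$$\int\log\frac{|1+az^k|^2}{(1+a)^2}\,\frac{dm}{|1-z|^2}=-\frac{ka}{1+a}\qquad(0\le a\le1),$$

where the case $a=1$ follows by monotone convergence. Therefore

$$\kappa_o=\sqrt{\tfrac23}-\tfrac12-\tfrac1{2\sqrt3}=0.02782\ldots$$

For odd $n$ and $\rho=9$, formula (16) gives

$$r(\nu)\sim\kappa_o\sqrt{3/(2\pi\nu)}\approx0.0192\,\nu^{-1/2}.$$

For the τ matrix, which differs from $A$ only in two corner entries, (5) gives asymptotically $\exp(-1)/(8\nu)\approx0.046\,\nu^{-1}$.

## 6 Remarks on Polynomial Smoothers

When the approximation property holds, Chebyshev smoothing of degree $k$ reduces the squared energy norm of the error by a factor $O(k^{-2})$; see Lottes [17]. For nonexceptional Toeplitz matrices with $1<\alpha<3$, the next theorem shows that no nonexpansive polynomial smoother achieves this.

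**Theorem 4** *Assume (1) with $\alpha<3$, and let $n\to\infty$ through nonexceptional values of one parity. Consider the real polynomials $p$ of degree at most $k$ with $p(0)=1$ and $|p|\le1$ on $[0,M]$. Then, as $k\to\infty$,*

$$\inf_p\ \limsup_n\|Tp(A)\|_f^2\asymp k^{-2/\alpha}.$$

**Proof:** Let $t=M2^{-j}$ be small, and let $\nu=\lceil L\rho/t\rceil$. By Lemma 5(ii), the spectral pieces above $t$ contribute at most $\delta_L\nu^{-1/(2\alpha)}$ to $\limsup_n\|TS^{\nu/2}\|_f$, where $\delta_L\to0$ as $L\to\infty$. Fixing a large $L$ and using Theorem 2, we obtain

$$\limsup_n\big\|T|_{E_{\le t}}\big\|_f\ge ct^{1/(2\alpha)}.$$

By Markov's inequality, $p\ge\frac12$ on $[0,M/(4k^2)]$. Choosing $t\asymp k^{-2}$ in this interval gives the lower bound.

For the upper bound, fix an integer $j>1/\alpha$, put $d=\lfloor k/j\rfloor$, and take

$$p(M\sin^2\omega)=\Big(\frac{\sin(2d+1)\omega}{(2d+1)\sin\omega}\Big)^j .$$

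This is a power of the fourth-kind Chebyshev smoother of [17]. It satisfies $|p(\lambda)|\le\min\{1,C(k^2\lambda)^{-j/2}\}$. Now (3), (14) and Lemma 5(ii) give $\limsup_n\|Tp(A)\|_f\le Ck^{-1/\alpha}$. □

## 7 Concluding Remarks

Uniform convergence of TGM passes from τ matrices to Toeplitz matrices, but the convergence factor in general does not. Under (1) with $\alpha<3$, and outside the exceptional cases, the factor for large $\nu$ is set by a boundary profile that linear interpolation cannot represent. Formula (10) measures this defect for odd $n$. For even $n$, the second constant $\kappa_e$ is given here only as a distance.

Theorems 2 and 4 take the limit in $n$ first, and they make no claim when $n$ and the amount of smoothing grow together. The case of a zero at $\pi$, with the stencil $(-1,2,-1)$, reduces to ours by conjugation with $\operatorname{diag}((-1)^k)$.
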